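# A Fully First-order Method for Decentralized Bilevel Optimization That Is Near-optimal on Every Compressed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized bilevel optimization usually describe the network by one spectral gap $\rho$ and one compression parameter. In this setting Wen et al. (2024) bound the cost of their fully first-order method by $\tilde O(\ell^4\kappa^6\rho^{-2}\epsilon^{-4})$ gradient calls and rounds. We determine the round complexity on each individual network, allowing a different contractive compressor on every link. For small $\epsilon$ it is $\tilde\Theta(\Gamma\,\ell\kappa^3\Delta\epsilon^{-2})$, where $\Delta$ is the initial gap and $\Gamma$ is an explicit quantity that couples the geometry of the network with the condition number. The upper bound uses only gradients and needs no restriction on heterogeneity. The lower bound holds for zero-respecting methods with unlimited local computation. The result can be polynomially smaller than bounds based on the spectral gap or the diameter. It also shows that the round complexity is not the single-machine complexity times a network factor.

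## 1 Introduction

In a bilevel problem, the objective is evaluated at the solution of a second optimization problem. Hyperparameter tuning and meta-learning are standard examples. When the data are spread over $m\ge2$ nodes, the problem reads

$$
\min_x\ \psi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad f=\frac1m\sum_i f_i,\quad g=\frac1m\sum_i g_i. \tag{1}
$$

Hessians are expensive to compute and to transmit. The method C²DFB of Wen et al. (2024) avoids them and compresses its inner-loop messages. Their main theorem gives $O(\ell^4\kappa^6\rho^{-2}\epsilon^{-4}\log(1/\epsilon))$ gradient calls and rounds, treating the initial gap and the compression parameter as constants.

On one machine the optimal cost is now known to be $\tilde\Theta(\sqrt\kappa N)$ gradient calls, where

$$N:=\ell\kappa^3\Delta/\epsilon^2$$

(Chen, Ji and Zhang 2026; Zhang et al. 2026). The natural benchmark for a network is therefore $\sqrt\kappa N$ times the cost of one global average. This benchmark waits for the most remote node and the weakest necessary link at every step. We show how much of that waiting can be avoided.

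Give a link with compression parameter $\delta_e$ the length $1/\delta_e$, and let $\operatorname{dist}$ be the shortest-path distance. Define

$$
\Gamma=\max_{A,B}\ \operatorname{dist}(A,B)\;\varphi\!\left(\theta\,\frac{\min\{|A|,|B|\}}{m}\right),\qquad \varphi(s)=\min\{s,\sqrt s\}, \tag{2}
$$

where $A,B$ range over disjoint nonempty sets of nodes. The value $\theta=2\kappa$ is always admissible. A smaller $\theta$ may be used when the local functions are similar.

Our contributions are the following.

- We give a fully first-order method with all messages compressed. It uses $\tilde O(\Gamma N)$ rounds after a start-up phase, and at most $\tilde O(\sqrt\kappa(1+N))$ gradient calls per node.
- We prove that $\tilde\Omega(\Gamma N)$ rounds are necessary for zero-respecting methods. This holds on every connected graph, for every choice of the $\delta_e$ and every $\theta$.
- In the setting of Wen et al., our round bound is at most $\tilde O(\ell\kappa^{7/2}\rho^{-1/2}\epsilon^{-2})$. We exhibit networks on which it beats the global-averaging benchmark by an unbounded factor, and networks on which the optimal exponent of $\kappa$ changes from $4$ to $7/2$ as $\kappa$ grows.

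Section 2 discusses earlier work and Section 3 collects preliminaries. Section 4 describes the method, Section 5 states the results, and Section 6 evaluates them on examples. Proofs are in the supplementary material.

## 2 Related work

### 2.1 Bilevel problem optimization

Ghadimi and Wang (2018) analyzed hypergradient descent with a strongly convex lower level. Kwon et al. (2023) gave a fully first-order method, and Chen, Ma and Zhang (2023) improved its rate to $\tilde O(\kappa^4\epsilon^{-2})$. Chen, Ji and Zhang (2026) obtained $\tilde O(\kappa^{7/2}\epsilon^{-2})$. They also proved an $\Omega(\kappa^{5/2}\epsilon^{-2})$ lower bound by nesting a quadratic chain inside a nonconvex one. Zhang et al. (2026) closed the gap up to logarithms, using a recursive construction and a partial Legendre transform.

The exponent $7/2$ is thus not new. Our hard instance also uses nested chains and a partial Legendre transform, with the link function of Carmon et al. (2020). It is built so that new coordinates are discovered only through quadratic terms. These terms can be made arbitrarily weak and assigned to arbitrary sets of nodes, which is what (2) requires.

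Our method tracks three variables, as in Dagréou et al. (2022). It replaces Hessian-vector products by finite differences, as in Yang, Xiao and Ji (2023).

### 2.2 Decentralized bilevel optimization

With second-order oracles, Dong et al. (2024) and Yin et al. (2026) obtain deterministic $O(\epsilon^{-2})$ rates. Wang et al. (2024) study a stochastic first-order method, and He et al. (2024) study compression with a server. These works do not characterize the complexity of a given network.

For single-level problems, Arjevani and Shamir (2015) and Scaman et al. (2017) proved lower bounds by dividing a chain between two groups of nodes. Huang et al. (2022) used repeated compression for upper bounds and shared compressor randomness for lower bounds. We use all three devices. Tyurin (2026) gives graph-dependent bounds for single-level stochastic problems under bandwidth constraints.

Our inner solver is a restarted variant of the multi-timescale primal-dual method of Zhang and Jaillet (2025), with the local-Hessian preconditioner of Zhang and Xiao (2015). The reuse of old gradients goes back to Blatt, Hero and Gauchman (2007). Zhang et al. (2026) reuse upper-level gradients in a bilevel method; we also reuse lower-level information.

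## 3 Preliminary

### 3.1 Fully first-order bilevel optimization

**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\psi(x)\|\le\epsilon$.

Write $z=(x,y)$ and define

$$\mathcal A_i(z)=\nabla_yg_i(z),\qquad \mathcal B_i(z,v)=\nabla f_i(z)-\nabla^2g_i(z)\,(0,v).$$

Let $\mathcal A$ and $\mathcal B=(\mathcal B_x,\mathcal B_y)$ be their averages over the nodes. Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $z^*(x)=(x,y^*(x))$. The hypergradient formula of Ghadimi and Wang (2018) becomes

$$\mathcal A(z^*(x))=0,\qquad \mathcal B(z^*(x),v^*(x))=(\nabla\psi(x),0). \tag{3}$$

No Hessian is ever formed. If $\nabla^2g_i$ is $\ell$-Lipschitz, then

$$\Big\|\nabla^2g_i(z)(0,v)-\frac{\nabla g_i(x,y+\alpha v)-\nabla g_i(x,y)}{\alpha}\Big\|\le\frac{\ell\alpha}2\|v\|^2, \tag{4}$$

so each Hessian-vector product below costs two gradient calls.

### 3.2 Contractive compressor

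**Definition 2.** A random map $\mathcal Q$ is $\delta$-contractive, with $\delta\in(0,1]$, if $\mathbb E\|\mathcal Q(a)-a\|^2\le(1-\delta)\|a\|^2$ for all $a$, conditionally on earlier rounds.

To *transmit* a vector $a$, both endpoints of a link start from the reference point $\hat a=0$ and repeat $\hat a\leftarrow\hat a+\mathcal Q(a-\hat a)$. After $\lceil k_0/\delta\rceil$ rounds,

$$\mathbb E\|\hat a-a\|^2\le e^{-k_0}\|a\|^2. \tag{5}$$

## 4 Decentralized Bilevel Optimization

### 4.1 Parameter notations

Norms are Euclidean for vectors and operator norms for matrices and tensors. For $M\succeq0$ we write $\langle a,b\rangle_M=a^\top Mb$ and $\|a\|_M^2=\langle a,a\rangle_M$. The letters $c,C$ denote positive absolute constants.

### 4.2 System modeling

**Assumption 1.** The graph is connected and undirected. Each edge $e$ carries a $\delta_e$-contractive compressor. In one round, a node may send one compressed vector of dimension at most $d_x+d_y$ over each incident edge. Compressors used in the same round may be dependent.

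Let $D$ be the diameter for the edge lengths $1/\delta_e$.

**Assumption 2.** For every $i$, $\|\nabla_yf_i\|\le\ell$, the maps $\nabla f_i,\nabla g_i,\nabla^2g_i$ are $\ell$-Lipschitz, and $g_i(x,\cdot)$ is $\mu$-strongly convex. Moreover $\psi(0)-\inf\psi\le\Delta$. We put $\kappa=\ell/\mu$.

Wen et al. also assume that $\nabla^2f_i$ is Lipschitz. Our upper bound does not need this, and our hard instance satisfies it.

**Definition 3.** A number $\theta\in(0,2\kappa]$ is a *heterogeneity level* if, for all $i,i'$, the maps $\nabla(g_i-g_{i'})$, $\nabla^2(g_i-g_{i'})$ and $\nabla(f_i-f_{i'})$ are Lipschitz with constants $\theta\mu$, $\theta\mu\kappa$ and $\theta\mu\kappa^2$, respectively.

***Remark.*** *Assumption 2 makes $\theta=2\kappa$ a heterogeneity level, so Definition 3 adds no restriction.*

The network and the constants are known to the nodes. For a failure probability $\beta$, the notation $\tilde O$ hides a fixed power of $\log P$, where

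$$P=2+m+D+\ell+\mu^{-1}+\Delta+\epsilon^{-1}+\beta^{-1}+\max_i\big(\|\nabla f_i(0)\|+\|\nabla g_i(0)\|\big).$$

### 4.3 Algorithm design

**Shells.** Let the *root* $o$ be the center of a smallest closed ball containing more than $m/4$ nodes. Put $J=\lfloor\log_2D\rfloor+1$ and

$$S_j=\{i:2^{j-1}\le\operatorname{dist}(o,i)<2^j\},\qquad\theta_j=\theta|S_j|/m,\qquad 1\le j\le J.$$

Empty shells are ignored. To *poll* $S_j$ at $(z,v)$, the root transmits $(z,v)$ down a shortest-path tree. The sums over $S_j$ of $\nabla f_i(z)$, $\nabla g_i(z)$ and $\nabla^2g_i(z)(0,v)$ are accumulated on the way back.

A shell is *heavy* if $\theta_j>1/(100J)$ and *light* otherwise. For a light shell let $n_j=\lfloor1/(100J\theta_j)\rfloor$.

**Outer loop.** Define the corrections

$$\mathcal A^j=\frac1m\sum_{i\in S_j}(\mathcal A_i-\mathcal A_o),\qquad\mathcal B^j=\frac1m\sum_{i\in S_j}(\mathcal B_i-\mathcal B_o).$$

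Then $\mathcal A=\mathcal A_o+\sum_j\mathcal A^j$, and likewise for $\mathcal B$. The root forms estimates $\hat{\mathcal A},\hat{\mathcal B}$ from these sums. It evaluates its own term and the heavy corrections at the requested point, and uses stored values for the light corrections.

> **Algorithm 1 (outer loop).** Set $h=\epsilon/(32\ell\kappa^3)$ and $x_0=0$. Compute $y_0,v_0$ satisfying (8) below by accelerated gradient descent, polling all shells. For $t=0,1,\dots$:
>
> 1. For each light shell with $n_j\mid t$, poll it at $(z_t,v_t)$ and store its corrections.
> 2. Set $u_t=\hat{\mathcal B}_x(z_t,v_t)$. If $\|u_t\|\le\epsilon/2$, transmit $x_t$ to all nodes and stop.
> 3. Set $x_{t+1}=x_t-hu_t/\|u_t\|$ and $z'=(x_{t+1},y_t)$.
> 4. Set $y_{t+1}=y_t-\mathbf{IN}(z',\hat{\mathcal A}(z'))$.
> 5. Set $v_{t+1}=v_t+\mathbf{IN}(z_{t+1},\hat{\mathcal B}_y(z_{t+1},v_t))$.

**Inner loop.** The call $\mathbf{IN}(z,b)$ approximately solves $\tilde Hd=b$ without contacting light shells. With $H_i=\nabla^2_{yy}g_i(z)$, define

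$$M=\frac{H_o+\theta\mu I}{1+2\theta},\qquad K_j=\frac1m\sum_{i\in S_j}(H_i-M),\qquad K_0=\Big(1-\sum_{j\text{ heavy}}\frac{|S_j|}m\Big)(H_o-M).$$

Let $\mathcal J$ consist of $0$ and the heavy indices, and put $\tilde H=M+\sum_{j\in\mathcal J}K_j$.

Set $\theta_0=\theta$ and $\gamma_j=\sqrt{2\theta_j}$. Let $Q_j$ be the least of $1,2,4,\dots$ that is at least $4(J+1)\gamma_j$. An *epoch* has $Q_0$ steps, with iterates $d_1,\dots,d_{Q_0}$. For each $j\in\mathcal J$ it is divided into $Q_j$ equal windows. Let $q_j(s)$ be the window containing step $s$, and let $\bar d_j^{\,q}$ be the mean of the iterates in window $q$.

> **Algorithm 2 (inner loop $\mathbf{IN}(z,b)$).** Return $0$ if $b=0$. Otherwise scale $b$ to unit norm, set $d^0=w_j^0=0$, and run $\lceil\log_2(200\kappa)\rceil$ epochs:
>
> 1. Set $\bar d_j^{\,0}=\bar d_j^{\,-1}=d^0$ for $j\in\mathcal J$.
> 2. For $s=1,\dots,Q_0$, do the following. For each $j$ whose window $q$ begins at $s$, set
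> $$w_j^q=\frac{\gamma_jw_j^{q-1}+2\bar d_j^{\,q-1}-\bar d_j^{\,q-2}}{1+\gamma_j} \tag{6}$$
> and obtain $K_jw_j^q$, by a poll if $j\neq0$. Then set
> $$d_s=\frac{M^{-1}\big(b-\sum_jK_jw_j^{q_j(s)}\big)+\sum_j\gamma_j\bar d_j^{\,q_j(s)-1}}{1+\sum_j\gamma_j}. \tag{7}$$
> The root applies $M^{-1}$ locally, by accelerated gradient descent.
> 3. Replace $d^0$ by the mean of the $d_s$, and $w_j^0$ by the mean of $w_j^1,\dots,w_j^{Q_j}$.
>
> Return $d^0$ with the scaling undone.

Up to logarithms, a heavy shell is polled $\sqrt{\theta_j}$ times per outer step, and a light shell once every $1/\theta_j$ steps. These two rates are the two branches of $\varphi$.

## 5 Convergence analysis

### 5.1 Value functions framework

For the inner loop, with $d^*=\tilde H^{-1}b$, we use the value function

$$\Omega=\|d^0-d^*\|_M^2+\sum_{j\in\mathcal J}\|w_j^0-d^*\|_{K_j}^2 .$$

For the outer loop we use $\psi$ itself, together with the invariant

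$$\|\mathcal A(z_t)\|\le\ell h,\qquad\|\mathcal B_y(z_t,v_t)\|\le\ell\kappa^2h. \tag{8}$$

Call a run *accurate* if every poll, every finite difference at the root, and the final broadcast have error at most $P^{-C_0}$. Here $C_0$ is a sufficiently large absolute constant.

### 5.2 Convergence results

Throughout, Assumptions 1 and 2 hold and $\theta$ is a heterogeneity level. For the upper bounds we take $0<\epsilon\le\ell\kappa$. The first lemma relates the shells to $\Gamma$.

**Lemma 1.** Every shell satisfies $2^{j-1}\varphi(\theta_j)\le16(1+\log_2m)\,\Gamma$.

The next two statements control the two loops.

**Theorem 1.** In an accurate run, $d=\mathbf{IN}(z,b)$ satisfies

$$\|d\|\le1.01\|b\|/\mu,\qquad\|\nabla^2_{yy}g(z)\,d-b\|\le\|b\|/40 .$$

The call polls each heavy shell $\tilde O(\varphi(\theta_j))$ times and uses $\tilde O(\sqrt\kappa)$ gradients at the root.

**Lemma 2.** In an accurate run, (8) and $\|u_t-\nabla\psi(x_t)\|\le\epsilon/4$ hold for every $t$.

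Together they give the main result.

**Theorem 2.** With probability at least $1-\beta$, Algorithm 1 delivers an $\epsilon$-stationary point to every node within

$$\tilde O\Big(\Gamma\,\frac{\ell\kappa^3\Delta}{\epsilon^2}+D\sqrt\kappa\Big)$$

rounds. The root makes $\tilde O(\sqrt\kappa(1+N))$ gradient calls, and a node of $S_j$ makes $\tilde O(\sqrt\kappa+\varphi(\theta_j)N)$.

**Corollary 1.** Suppose all $\delta_e$ equal $\delta_c$, the graph has a symmetric mixing matrix with spectral gap $\rho$, and $N\ge1$. Then the number of rounds is $\tilde O\big(\ell\kappa^{7/2}\Delta/(\delta_c\sqrt\rho\,\epsilon^2)\big)$.

For the converse we use the usual algorithm class.

**Definition 4.** In a *zero-respecting* method, each node keeps a set of known coordinates of $(x,y)$, initially empty. Its queries, messages and output are supported on this set. The set grows by the supports of the local gradients it computes and the messages it receives. Any finite number of queries is allowed between rounds.

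Algorithm 1 is zero-respecting whenever the compressors do not enlarge supports.

**Theorem 3.** Fix a connected graph, parameters $\delta_e\in(0,1]$, and constants $\ell,\Delta>0$, $\kappa\ge16$ and $\theta\in(0,2\kappa]$. Let $\nu_0=\min\{1,\theta/m\}$ and

$$\epsilon\le c\min\big\{\nu_0^2\ell^2/\Delta,\ \sqrt{\nu_0\ell\kappa^3\Delta}\big\}.$$

There are functions satisfying Assumption 2 with heterogeneity level $\theta$, and $\delta_e$-contractive compressors that do not enlarge supports, with the following property. If a zero-respecting method runs for at most

$$\frac{c\,\Gamma}{1+\ln(\delta_{\max}/\delta_{\min})}\cdot\frac{\ell\kappa^3\Delta}{\epsilon^2}$$

rounds, then with probability at least $0.9$ no node outputs an $\epsilon$-stationary point. The $f_i$ are linear and identical, and $\nabla g_i(0)=0$.

Theorems 2 and 3 therefore match up to logarithms on every network once $\epsilon$ is small.

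## 6 Examples

We report no experiments. Instead we evaluate (2) for unrestricted data, that is, for $\theta=2\kappa$.

### 6.1 Uniform compression

On a ring, $\Gamma\asymp m\sqrt\kappa/\delta_c$, so Corollary 1 is tight.

Now attach a path of $n\geq2$ nodes to a clique, with $m\ge\kappa n^2$ nodes in total. If two sets are at least two hops apart, one of them lies in the path. Such a pair contributes at most $(n+1)\,2\kappa n/(m\delta_c)\le4/\delta_c$ to (2). Hence $\Gamma\asymp\sqrt\kappa/\delta_c$, as on a complete graph. Global averaging at every step costs a factor $n$ more.

### 6.2 Weak links

Take a star in which $k\le m/2$ leaves have parameter $\delta_c$ and the other links are uncompressed. If $\operatorname{dist}(A,B)>2$, one of the two sets consists of weak leaves. It follows that $\Gamma\asymp\sqrt\kappa+\delta_c^{-1}\varphi(\kappa k/m)$.

For $k=1$ and $\delta_c=1/m$, the round complexity at small $\epsilon$ is

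$$\tilde\Theta\big(\ell\Delta\epsilon^{-2}\min\{\kappa^4,\ \sqrt m\,\kappa^{7/2}\}\big),$$

whereas global averaging costs $m\kappa^{7/2}\ell\Delta\epsilon^{-2}$. The ratio of the optimum to the single-machine complexity is $\min\{\sqrt\kappa,\sqrt m\}$, which is not a function of the network alone.

## 7 Conclusion

The quantity $\Gamma$ determines, up to logarithms, how topology, compression and heterogeneity jointly affect first-order bilevel optimization. The method that attains it uses a root and a shortest-path tree in place of symmetric gossip. The lower bound concerns zero-respecting methods, high dimension, and the worst compressors allowed by Definition 2. Particular compressors may permit fewer rounds, and we have not optimized the logarithms.

# Supplementary Material

## A Notations

A quantity is *polynomial* if it is at most $P^C$. We write $a\lesssim b$ for $a\le Cb$. The function $\varphi$ is increasing, and $\varphi(as)\ge a\varphi(s)$ for $a\in[0,1]$. The condition $\epsilon\le\ell\kappa$ means $\kappa^2h\le1/32$. Symbols introduced in B.5 are local to that section.

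## B Proofs

### B.1 Propositions

**Proposition 1** (Schmidt, Le Roux and Bach 2011, Proposition 4, specialized to bounded gradient errors). Apply Nesterov's method to a $\mu'$-strongly convex, $\kappa'\mu'$-smooth function with minimizer $a^*$. If all gradient errors have norm at most $\xi$, then

$$\|a_k-a^*\|\le\sqrt{2\kappa'}\,\big(1-1/\sqrt{\kappa'}\big)^{k/2}\|a_0-a^*\|+4\sqrt{\kappa'}\,\xi/\mu'.$$

Thus, for sufficiently small inverse-polynomial $\xi$, a polynomial distance is reduced to a prescribed inverse-polynomial one in $\tilde O(\sqrt{\kappa'})$ steps. All query points stay within polynomial distance of $a^*$.

**Proposition 2.** The maps $z^*$, $v^*$ and $\nabla\psi$ are Lipschitz with constants $2\kappa$, $4\kappa^3$ and $8\ell\kappa^3$. If (8) holds at time $t$, then $\|v_t\|\le2\kappa$ and

$$\|y_t-y^*(x_t)\|\le\kappa h,\qquad\|v_t-v^*(x_t)\|\le3\kappa^3h,\qquad\|\mathcal B_x(z_t,v_t)-\nabla\psi(x_t)\|\le5\ell\kappa^3h .$$

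*Proof.* Strong convexity shows that $y^*$ is $\kappa$-Lipschitz and $\|v^*\|\le\kappa$. Fix $z,v,x'$ and let $s=\|z-z^*(x')\|$. By (3),

$$\|\mathcal B(z,v^*(x'))-(\nabla\psi(x'),0)\|\le\ell s+\ell\kappa s\le2\ell\kappa s .$$

Also $\mathcal B(z,v)=\mathcal B(z,v^*(x'))-\nabla^2g(z)(0,v-v^*(x'))$. The two blocks of this identity give

$$\|v-v^*(x')\|\le\frac{\|\mathcal B_y(z,v)\|+2\ell\kappa s}{\mu},\qquad\|\mathcal B_x(z,v)-\nabla\psi(x')\|\le2\ell\kappa s+\ell\|v-v^*(x')\| .$$

For the Lipschitz constants, take $(z,v)=(z^*(x),v^*(x))$, so that $s\le2\kappa\|x-x'\|$. For the other claims, take $(z,v,x')=(z_t,v_t,x_t)$, so that $s\le\|\mathcal A(z_t)\|/\mu\le\kappa h$. ∎

**Proof of Lemma 1.** Let $r_0$ be the radius of the ball defining $o$, and let $r=2^{j-1}$.

If $r\ge2r_0$, take this ball as $A$ and take $B=S_j$. Then $\operatorname{dist}(A,B)\ge r/2$ and $\min\{|A|,|B|\}\ge|S_j|/4$. Hence $r\varphi(\theta_j)\le8\Gamma$.

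If $r<2r_0$, we use ball growing (Awerbuch 1985) with increment $a=r_0/(1+\log_2m)$. Pick a remaining node, and let $V_k$ be the set of remaining nodes within distance $ka$ of it. Take the least $k\ge0$ with $|V_{k+1}|\le2|V_k|$. Declare $V_k$ a cluster, delete $V_{k+1}$, and repeat until no node remains.

Since $k\le\log_2m$, each cluster lies in a ball of radius less than $r_0$, and so has at most $m/4$ nodes. The clusters are more than $a$ apart and together contain at least $m/2$ nodes. Assign them one at a time to the smaller of two sets $A,B$. The sizes of these sets differ by at most $m/4$, so both have at least $m/8$ nodes. Thus $\Gamma\ge a\varphi(\theta)/8$. The claim follows because $r<2(1+\log_2m)a$ and $\theta_j\le\theta$. ∎

### B.2 The inner loop: proof of Theorem 1

**Matrix bounds.** We have $H_i\succeq\mu I$ and $\|H_i-H_o\|\le\theta\mu$. Therefore

$$H_i\preceq H_o+\theta\mu I\preceq H_i+2\theta\mu I\preceq(1+2\theta)H_i .$$

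This gives $0\preceq H_i-M\preceq2\theta M$, and hence $0\preceq K_j\preceq\gamma_j^2M$. Moreover $M\succeq\mu I/2$, and the condition number of $M$ is at most $3\kappa/(1+\theta)$.

The matrix $\tilde H$ is the average of the $H_i$ with each light node's matrix replaced by $H_o$. So

$$\mu I\preceq\tilde H\preceq\ell I,\qquad\|\tilde H-\nabla^2_{yy}g(z)\|\le\mu\sum_{j\text{ light}}\theta_j\le\mu/100. \tag{9}$$

**One epoch.** Subtract $d^*$ from all $d$- and $w$-variables, keeping their names. Let $e_s$ be the total error in the $M^{-1}(\cdot)$ term of (7), and suppose $\|e_s\|_M\le\bar e$. Put $p_j^q=\bar d_j^{\,q}-\bar d_j^{\,q-1}$, so that $p_j^0=0$. Equations (7) and (6) become

$$d_s+\sum_j\gamma_j\big(d_s-\bar d_j^{\,q_j(s)-1}\big)+M^{-1}\sum_jK_jw_j^{q_j(s)}=e_s,$$

$$\bar d_j^{\,q}=w_j^q+\gamma_j(w_j^q-w_j^{q-1})+p_j^q-p_j^{q-1}.$$

Take the $M$-inner product of the first equation with $d_s$ and average over $s$. Jensen's inequality within each window, together with Young's inequality for $\langle e_s,d_s\rangle_M$, gives

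$$\frac1{2Q_0}\sum_s\|d_s\|_M^2+\sum_j\frac{X_j}{Q_j}\le\frac{\bar e^2}2,\qquad X_j=\sum_{q=1}^{Q_j}\Big(\gamma_j\langle p_j^q,\bar d_j^{\,q}\rangle_M+\langle w_j^q,\bar d_j^{\,q}\rangle_{K_j}\Big).$$

Fix $j$ and drop it from the notation. Substitute the second equation into the $K$-inner product and sum by parts:

$$
\begin{aligned}
X={}&\sum_q\|w^q\|_K^2+\frac\gamma2\Big(\|\bar d^{\,Q}\|_M^2-\|d^0\|_M^2+\sum_q\|p^q\|_M^2\Big)\\
&+\frac\gamma2\Big(\|w^Q\|_K^2-\|w^0\|_K^2+\sum_q\|w^q-w^{q-1}\|_K^2\Big)\\
&+\langle w^Q,p^Q\rangle_K-\sum_{q=2}^Q\langle w^q-w^{q-1},p^{q-1}\rangle_K .
\end{aligned}
$$

Since $K\preceq\gamma^2M$, we have $|\langle a,p\rangle_K|\le\frac\gamma2(\|a\|_K^2+\|p\|_M^2)$. The last line is therefore absorbed by the positive terms, and

$$X\ge\sum_q\|w^q\|_K^2-\frac\gamma2\big(\|d^0\|_M^2+\|w^0\|_K^2\big).$$

Using $\gamma_j/Q_j\le1/(4(J+1))$ and $|\mathcal J|\le J+1$, we obtain

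$$\frac1{Q_0}\sum_s\|d_s\|_M^2+\sum_j\frac1{Q_j}\sum_q\|w_j^q\|_{K_j}^2\le\frac\Omega4+\bar e^2. \tag{10}$$

By convexity, the next epoch starts with value at most $\Omega/4+\bar e^2$.

**Accuracy.** Initially $\Omega=b^\top\tilde H^{-1}b\le1/\mu$. Choose $\bar e^2=(10^5\kappa^2\mu)^{-1}$.

Inequality (10) bounds the $d_s$ polynomially. By (6), $w_j^q$ is a convex combination of $w_j^{q-1}$ and $2\bar d_j^{\,q-1}-\bar d_j^{\,q-2}$, so it is polynomially bounded too. These bounds also hold partway through an epoch: apply (10) with the later errors set to zero. By induction on $s$, each right-hand side passed to $M^{-1}$ is polynomial. Proposition 1 then achieves $\|e_s\|_M\le\bar e$ with $\tilde O(\sqrt{\kappa/(1+\theta)})$ local gradients.

After the last epoch,

$$\Omega\le\frac1{(200\kappa)^2\mu}+\frac43\bar e^2\le\frac1{2\cdot10^4\kappa^2\mu}.$$

Hence the output satisfies $\|\tilde Hd-b\|\le\ell\sqrt{2\Omega/\mu}\le1/100$. Together with (9), this gives both inequalities of the theorem.

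**Cost.** In each epoch a heavy shell is polled $Q_j=\tilde O(1+\sqrt{\theta_j})$ times. This is $\tilde O(\varphi(\theta_j))$ because $\theta_j>1/(100J)$. The root uses $\tilde O\big(Q_0\sqrt{\kappa/(1+\theta)}\big)=\tilde O(\sqrt\kappa)$ gradients. ∎

### B.3 The outer loop: proof of Lemma 2

**Initialization.** Apply Proposition 1 first to $g(0,\cdot)$, and then to the quadratic in $v$ whose gradient is $-\mathcal B_y(z_0,v)$. This establishes (8) at $t=0$ with $\tilde O(\sqrt\kappa)$ polls of each shell.

Now assume (8) at all times up to $t$.

**Stored corrections.** By Proposition 2, for $\tau\le t$,

$$\|z_t-z_\tau\|\le4\kappa h(t-\tau),\qquad\|v_t-v_\tau\|\le10\kappa^3h(t-\tau).$$

A light shell $j$ was last polled at a time $\tau$ with $t-\tau\le n_j-1$. Let $z$ be any point with $\|z-z_t\|\le4\kappa h$, so that $\|z-z_\tau\|\le4\kappa hn_j$. Definition 3 and $\|v_\tau\|\le2\kappa$ give

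$$\|\mathcal A^j(z)-\mathcal A^j(z_\tau)\|\le4\theta_jn_j\,\ell h,$$

$$\|\mathcal B^j(z,v_t)-\mathcal B^j(z_\tau,v_\tau)\|\le\mu\theta_j\big(3\kappa^2\|z-z_\tau\|+\|v_t-v_\tau\|\big)\le22\,\theta_jn_j\,\ell\kappa^2h .$$

The sum of $\theta_jn_j$ over light shells is at most $1/100$. Adding the numerical errors, we get

$$\|\hat{\mathcal A}(z)-\mathcal A(z)\|\le\frac{\ell h}4,\qquad\|\hat{\mathcal B}(z,v_t)-\mathcal B(z,v_t)\|\le\frac{\ell\kappa^2h}4. \tag{11}$$

Taking $z=z_t$ and using Proposition 2 yields $\|u_t-\nabla\psi(x_t)\|\le6\ell\kappa^3h\le\epsilon/4$.

**The update of $y$.** We have $\|\mathcal A(z')\|\le2\ell h$, so $\|\hat{\mathcal A}(z')\|\le2.25\,\ell h$. Theorem 1 gives $\|y_{t+1}-y_t\|\le2.3\kappa h$. By Taylor's formula, (11) and Theorem 1,

$$\|\mathcal A(z_{t+1})\|\le\frac{\ell h}4+\frac{2.25\,\ell h}{40}+\frac\ell2(2.3\kappa h)^2\le\ell h .$$

**The update of $v$.** Since $\|z_{t+1}-z_t\|\le4\kappa h$, inequality (11) applies at $z_{t+1}$. Moreover

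$$\|\mathcal B_y(z_{t+1},v_t)\|\le\ell\kappa^2h+3\ell\kappa\cdot4\kappa h=13\,\ell\kappa^2h .$$

The map $\mathcal B_y$ is affine in $v$, with linear part $-\nabla^2_{yy}g$. Hence Theorem 1 gives

$$\|\mathcal B_y(z_{t+1},v_{t+1})\|\le\Big(\frac14+\frac{14}{40}\Big)\ell\kappa^2h\le\ell\kappa^2h .$$

So (8) holds at time $t+1$. ∎

### B.4 Proof of Theorem 2

**Descent.** Consider an accurate run. If it does not stop at time $t$, then Lemma 2 and Proposition 2 give

$$\psi(x_{t+1})\le\psi(x_t)-\frac{h\epsilon}4+4\ell\kappa^3h^2=\psi(x_t)-\frac{h\epsilon}8 .$$

So it stops after at most $256N$ steps, at a point with $\|\nabla\psi(x_t)\|\le3\epsilon/4$. Every node receives a copy within distance $h$ of $x_t$, and this copy is $\epsilon$-stationary.

**Number of polls.** After initialization, a light shell is polled at most $1+256N/n_j=1+\tilde O(\theta_jN)$ times. Combining this with Theorem 1, every shell is polled $\tilde O(\sqrt\kappa+\varphi(\theta_j)N)$ times in total. The gradient counts follow.

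**Probability of an accurate run.** In an accurate run the number of polls is polynomial. So are their arguments, by $\|x_t\|\le8\Delta/\epsilon$, Propositions 1 and 2, and B.2. The bound on each argument requires only that the earlier operations were accurate, since the run could be continued with exact answers.

On polynomially bounded sets, the requested quantities have polynomial size and polynomial Lipschitz constants in $(z,v)$. Suppose each of the $O(m)$ transmissions in a poll has relative error at most $\alpha\le1/m$, and use step $\alpha$ in (4). The poll then has error at most $P^C\alpha$. An inverse-polynomial $\alpha$ makes this at most $P^{-C_0}$. The same applies to the root's finite differences and the final broadcast.

By (5) and Markov's inequality, a transmission misses this tolerance with conditional probability at most $e^{-k_0}/\alpha^2$. A union bound over the position of the first failure shows that $k_0=O(\log P)$ makes the run accurate with probability at least $1-\beta$.

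**Rounds.** Crossing edge $e$ takes $O(k_0/\delta_e)$ rounds, and branches of the tree work in parallel. A poll of $S_j$ therefore takes $\tilde O(2^j)$ rounds. By Lemma 1 and $\sum_j2^j\le4D$, the total is

$$\tilde O\Big(\sum_j2^j\big(\sqrt\kappa+\varphi(\theta_j)N\big)\Big)=\tilde O(D\sqrt\kappa+\Gamma N).\qquad∎$$

**Proof of Corollary 1.** A scaled Chebyshev polynomial of degree $O(\rho^{-1/2}\log m)$ in the mixing matrix is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm. All its entries are then positive, so its degree bounds the hop diameter. Hence $D=\tilde O(1/(\delta_c\sqrt\rho))$. Finally, $\Gamma\le D\sqrt\kappa$. ∎

### B.5 Proof of Theorem 3

We construct a hard function $F$, realize it as a coordinate of the lower-level solution, and divide the lower-level problem between two sets of nodes.

#### Step 1: a chain with a clock

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. Define

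$$\Psi(a)=S(4a-1),\qquad\Phi(a)=S\Big(\frac{a+2}4\Big),\qquad E(a)=S(2|a|-1),\qquad\eta(a)=\int_a^{a+1}S,$$

$$H(a,b)=C_H\big[\Psi(a)\Phi(b)-\Psi(-a)\Phi(-b)\big],\qquad V(t)=H(2,0)+\int_0^t(2S-1).$$

The function $H$ is bounded, nondecreasing in each argument, and zero for $|a|\le1/4$. Choose the constant $C_H$ so that

$$\partial_bH(a,b)\ge1+2\|E'\|_\infty\qquad\text{whenever }|a|\ge1/2\text{ and }|b|\le1. \tag{12}$$

For $(t,p)\in\mathbb R\times\mathbb R^T$, let $r_s(t)=(1+(t-s)^2)^{1/6}$, $u_s=p_s/r_s(t)$ and $u_0=2$. Define

$$F(t,p)=V(t)-\sum_{s=1}^T\big[2\eta(t-s)E(u_s)+H(u_{s-1},u_s)+H(u_s,u_{s-1})\big].$$

Coordinates far from the clock $t$ act on a longer length scale. This is what will keep third derivatives bounded in Step 2.

**Lemma 3.** $F(0)=0$ and $F\ge-CT$. If $p_T=0$, then $\|\nabla F(t,p)\|\ge1/3$.

*Proof.* The first two claims are immediate. Suppose $p_T=0$ and $\|\nabla F\|<1/3$.

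Put $E_s=E(u_s)$ for $1\le s\le T$, $E_s=1$ for $s\le0$, and $E_s=0$ for $s>T$. Since $\sum_{s\le0}\eta'(t-s)=1-S(t)$, the chain rule gives

$$\partial_tF=1-2\sum_{s\in\mathbb Z}\eta'(t-s)E_s-\sum_{s=1}^Tu_s\,r_s'\,\partial_{p_s}F .$$

We have $\partial_{p_s}F=0$ when $|u_s|>2$. Also

$$\sum_s(r_s')^2\le\frac19\sum_s(1+(t-s)^2)^{-2/3}\le\frac19\Big(1+\int_{\mathbb R}(1+a^2)^{-2/3}\,da\Big)\le1 .$$

Thus $\big|1-2\sum_s\eta'(t-s)E_s\big|\le3\|\nabla F\|<1$.

The weights $\eta'(t-s)$ are nonnegative, sum to one, and are supported on $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$. So the two corresponding values $E_s$ are neither both $0$ nor both $1$. We can therefore name the two indices $a,b$ so that $E_a>0$ and $E_b<1$.

Since $E_T=0$, this forces $0\le a\le T-1$ and $1\le b\le T$, with $|u_a|>1/2$ and $|u_b|<1$. The term $H(u_a,u_b)$ occurs in $F$. By (12) and the monotonicity of $H$,

$$\partial_{p_b}F\le-1/r_b\le-2^{-1/6},$$

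a contradiction. ∎

#### Step 2: an extension with bounded third derivatives

Fix $\nu\in(0,1]$. Introduce variables $e\in\mathbb R^{T-1}$ and $\sigma\in\mathbb R$, and write $\zeta=(t,p,e)$. Put

$$\lambda=\sqrt{1+\sigma^2},\qquad\lambda_s=\sqrt{\lambda^2+(t-s)^2},\qquad u_s=p_s\lambda_s^{-1/3},\qquad u_0=2 .$$

With $\chi(a)=a/\sqrt{1+a^2}$, let $\omega_0=\nu$ and $\omega_s=\nu\,\chi(e_s\lambda_s^{-1/3})/\chi(\nu u_s)$. Define

$$U_s=\nu\Big[2\eta\Big(\frac{t-s}\lambda\Big)E(u_s)+H(u_s,u_{s-1})+H(u_{s-1},0)\Big]+\omega_{s-1}\big[H(u_{s-1},u_s)-H(u_{s-1},0)\big].$$

The last term is taken to be zero for $|u_{s-1}|\le1/4$, where its bracket vanishes, so it is smooth. Finally let

$$\mathcal L(\zeta,\sigma)=\nu\sigma\lambda V(t/\lambda)-\sigma\big(1-E(\sigma/T)\big)\sum_{s=1}^TU_s .$$

**Lemma 4.** The following hold, with constants independent of $T$ and $\nu$.

1. $\mathcal L(\zeta,0)=0$. If $e_s=\nu p_s$ for all $s<T$, then $\partial_\sigma\mathcal L(\zeta,0)=\nu F(t,p)$.
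2. Let $k\ge1$. If $p_s=e_{s-1}=0$ for all $s>k$, then $\partial_{p_s}\mathcal L=\partial_{e_{s-1}}\mathcal L=0$ for all $s>k$.
3. $\|\nabla^2\mathcal L\|\lesssim T^{1/3}$ and $\|\nabla^3\mathcal L\|\lesssim1$.

*Proof.* Part 1 holds because $e_s=\nu p_s$ gives $\omega_s=\nu$.

For part 2, the variable $e_{s-1}$ appears only multiplied by $H(u_{s-1},u_s)-H(u_{s-1},0)$, which is zero. For $p_s$, the functions $E(u_s)$ and $H(u_s,\cdot)$ vanish near $u_s=0$. Its remaining occurrences are in $H(u_{s+1},u_s)$, where $u_{s+1}=0$, and in a term containing the factor $\chi(0)=0$.

For part 3, call a function $\phi$ *tame* if $|\phi^{(k)}(a)|\lesssim(1+|a|)^{-k}$ for $0\le k\le3$. The functions

$$E,\qquad\Psi(\pm\,\cdot),\qquad\Phi(\pm\,\cdot),\qquad\chi,\qquad\frac{\nu\Psi(\pm a)}{\chi(\nu a)}=\Psi(\pm a)\frac{\sqrt{1+\nu^2a^2}}a$$

are tame, uniformly in $\nu$. Each $U_s$ is a sum of boundedly many products of tame functions of $u_s$, $u_{s-1}$ and $e_{s-1}\lambda_{s-1}^{-1/3}$, possibly times $\eta((t-s)/\lambda)$.

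We have $\lambda_{s-1}\asymp\lambda_s$, and derivatives of $\log\lambda_s$ of order $b\geq1$ are $O(\lambda_s^{-b})$. The same bound holds for the $\eta$ factor, whose derivatives vanish unless $|t-s|\le\lambda$. By the chain rule, a derivative of $U_s$ of order $a$ in $(p,e)$ and order $b$ in $(t,\sigma)$, with $a+b\le3$, is $O(\lambda_s^{-a/3-b})$.

Each $U_s$ involves at most three coordinates of $(p,e)$, and each coordinate occurs in at most two summands. Up to a constant, the corresponding derivative block of $U=\sum_sU_s$ therefore has norm at most

$$\sum_s\lambda_s^{-b}\quad(a=0),\qquad\Big(\sum_s\lambda_s^{-2/3-2b}\Big)^{1/2}\quad(a=1),\qquad\lambda^{-a/3-b}\quad(a\ge2).$$

Now use $\sum_s\lambda_s^{-2/3}\lesssim T^{1/3}$, $\sum_s\lambda_s^{-1}\lesssim\log(2T)$, and $\sum_s\lambda_s^{-q}\lesssim\lambda^{1-q}$ for $q\ge2$. These give

$$|U|\lesssim T,\qquad\|\nabla U\|\lesssim T^{1/6},\qquad\|\nabla^2U\|\lesssim\lambda^{-2/3},\qquad\|\nabla^3U\|\lesssim\lambda^{-1}.$$

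The multiplier $\sigma(1-E(\sigma/T))$ has modulus at most $|\sigma|$ and vanishes for $|\sigma|\ge T$. Its $k$-th derivative is $O(T^{1-k})$. By the product rule, the second term of $\mathcal L$ has Hessian $O(T^{1/3})$ and third derivative $O(1)$.

For the first term, $V'(a)$ and $V(a)-aV'(a)$ are constant on each side of $[0,1]$. So derivatives of $\lambda V(t/\lambda)$ of order $k=1,2,3$ are $O(\lambda^{1-k})$. After multiplication by $\nu\sigma$, the second and third derivatives are $O(1)$. ∎

#### Step 3: a partial Legendre transform

For a scale $\alpha>0$ and a small absolute constant $c_1$, put

$$\mathcal L_*(\zeta,\sigma)=c_1\kappa\alpha^3\mathcal L(\zeta/\alpha,\sigma/\alpha),\qquad G(\zeta,w)=\max_\sigma\Big\{\mathcal L_*(\zeta,\sigma)-\sigma w-\frac{\sigma^2}2\Big\}.$$

Step 5 will ensure

$$(\kappa\alpha)^3T\le1. \tag{13}$$

Lemma 4 then gives $\|\nabla^2\mathcal L_*\|\le1/2$ and $\|\nabla^3\mathcal L_*\|\le Cc_1\kappa$. The maximizer $\sigma^*(\zeta,w)$ is thus unique and smooth, with $\|\nabla\sigma^*\|\le3$.

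Implicit differentiation gives

$$\nabla^2G[(a,b)]^2=\max_{b'}\big\{\nabla^2\mathcal L_*[(a,b')]^2-2bb'-b'^2\big\},$$

and consequently

$$-\tfrac12\|a\|^2+\tfrac23b^2\le\nabla^2G[(a,b)]^2\le\tfrac12\|a\|^2+2b^2. \tag{14}$$

It also gives $\nabla^3G[(a,b)]^3=\nabla^3\mathcal L_*[(a,b')]^3$ with $b'=\langle\nabla\sigma^*,(a,b)\rangle$. Fix $c_1$ small enough that $2\mu\|\nabla^3G\|\le\ell$.

Taking $\sigma=0$ shows that $G\ge0$, with equality exactly when $w=\partial_\sigma\mathcal L_*(\zeta,0)$. Since $\nabla_\zeta G=\nabla_\zeta\mathcal L_*(\zeta,\sigma^*)$, the function $G$ inherits part 2 of Lemma 4.

#### Step 4: the local functions

Let $A,B$ attain the maximum in (2), and put

$$\tau=\frac{\theta\min\{|A|,|B|\}}{32m},\qquad n=\max\{1,\lfloor\sqrt\tau/3\rfloor\}.$$

Let $L$ be the Laplacian of the path on $3n-1$ vertices. Let $\mathbf a$ and $\mathbf b$ be the unit-norm indicator vectors of its first $n$ and last $n$ vertices. In Step 2 we choose

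$$\nu=\mathbf b^\top(I+\tau L)^{-1}\mathbf a\le1 .$$

If $n=1$, then $\nu=\tau/(1+2\tau)$. If $n\ge2$, the smallest positive eigenvalue of $L$ is at least $4/(3n)^2$. Separating the constant eigenvector then gives $\nu\ge\frac13-\frac{9n^2}{4\tau}\ge\frac1{12}$. In both cases,

$$\nu\gtrsim\nu_0,\qquad n\nu\gtrsim\varphi(\tau). \tag{15}$$

The upper variable is $x=(x_0,\dots,x_T)$. The lower variable is $y=(y',w)$, where $y'=(t,p,Y_1,\dots,Y_{T-1})$ and $Y_s\in\mathbb R^{3n-1}$. Set $e_s=\langle\mathbf b,Y_s\rangle$, so that $\|\zeta\|\le\|y'\|$. Define $f_i=\ell w$ and

$$g=\mu\|y'\|^2+\mu\tau\sum_{s,k}(Y_{s,k}-Y_{s,k+1})^2-\frac\ell8\Big(x_0t+\sum_{s=1}^Tx_sp_s+\sum_{s=1}^{T-1}x_s\langle\mathbf a,Y_s\rangle\Big)+2\mu G(\zeta,w).$$

Assign a *level* to each coordinate:

- $x_0$, $t$ and $w$ have level $0$;
- $x_s$ and $p_s$ have level $(s-1)n$;
- $Y_{s,k}$ has level $(s-1)n+\min\{n,\max\{k-n,0\}\}$.

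For each $q=0,\dots,(T-1)n-1$, exactly one of the terms $\mu\tau(Y_{s,k}-Y_{s,k+1})^2$ joins levels $q$ and $q+1$. Call it *bridge* $q$.

Every $g_i$ contains all terms of $g$ except the bridges. Nodes of $A$ also receive the even bridges, multiplied by $m/|A|$. Nodes of $B$ receive the odd bridges, multiplied by $m/|B|$. The average of the $g_i$ is then $g$.

We now check the assumptions.

- *Strong convexity.* By (14), each $g_i$ is $\mu$-strongly convex in $y$.
- *Hessian continuity.* Only $2\mu G$ is not quadratic, and $2\mu\|\nabla^3G\|\le\ell$.
- *Heterogeneity.* Bridges of equal parity involve disjoint coordinates. A node's bridges thus have a constant positive semidefinite Hessian of norm at most $\theta\mu/8$. Hence $\theta$ is a heterogeneity level.
- *Smoothness.* In each $g_i$, every squared difference has weight at most $\theta\mu/32\le\ell/16$, so together they contribute at most $\ell/2$ to $\|\nabla^2g_i\|$. The bilinear term contributes at most $\sqrt2\,\ell/8$. By (14), $\mu\|y'\|^2+2\mu G$ contributes at most $4\mu\le\ell/4$. The total is less than $\ell$.

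Since $\min_wG(\zeta,w)=0$ for every $\zeta$, the optimal $y'$ minimizes the quadratic part of $g$. This gives $(t,p)=\kappa x/16$ and $Y_s=p_s(I+\tau L)^{-1}\mathbf a$, so $e_s=\nu p_s$. By Step 3 and Lemma 4,

$$\psi(x)=c_1\ell\kappa\alpha^2\nu\,F\Big(\frac{\kappa x}{16\alpha}\Big).$$

Moreover, $F(0)=0$ implies $G(0)=0$. So $0$ minimizes $G$, and $\nabla g_i(0)=0$.

#### Step 5: parameters

Choose

$$\alpha=\frac{96\,\epsilon}{c_1\ell\kappa^2\nu},\qquad T=\lfloor c_2\nu N\rfloor .$$

By Lemma 3, $\|\nabla\psi(x)\|\ge2\epsilon$ whenever $x_T=0$. The initial gap is $O\big(T\epsilon^2/(\ell\kappa^3\nu)\big)$, which is at most $\Delta$ for a small absolute constant $c_2$. Furthermore,

$$(\kappa\alpha)^3T\lesssim\frac{\epsilon\Delta}{\ell^2\nu^2}.$$

By (15), the hypothesis on $\epsilon$ gives both (13) and $T\ge4$.

#### Step 6: counting rounds

In round $k$, draw one fresh uniform variable $Z_k\in[0,1]$ for the whole network. Each edge delivers its input unchanged if $Z_k\le\delta_e$, and delivers $0$ otherwise. This compressor is $\delta_e$-contractive.

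Let $W_k$ be the largest length of an edge that delivers in round $k$, or $0$ if there is none. Then

$$\mathbb EW_k\le\int_0^{\delta_{\max}}\min\{1/a,\ 1/\delta_{\min}\}\,da=1+\ln(\delta_{\max}/\delta_{\min}). \tag{16}$$

Consider a query supported on levels at most $q$. It satisfies $p_s=e_{s-1}=0$ for all $s>\lfloor q/n\rfloor+1$. By part 2 of Lemma 4, the gradient of $G$ is then supported on levels at most $q$. The same is true of $f_i$ and of every quadratic term other than bridge $q$. So a node whose highest known level is $q$ can raise it by a query only if it owns bridge $q$, and then only to $q+1$.

Let $k_q$ be the number of completed rounds when level $q+1$ is first known to some node. The first node to reach level $q+2$ owns bridge $q+1$, and hence does not own bridge $q$. It must have learned level $q+1$ through a path of delivered messages starting at an owner of bridge $q$. This path joins $A$ and $B$, and its messages occupy distinct rounds in $(k_q,k_{q+1}]$. Therefore

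$$\sum_{k_q<k\le k_{q+1}}W_k\ge\operatorname{dist}(A,B).$$

An $\epsilon$-stationary output needs $x_T\ne0$, and $x_T$ has level $(T-1)n$. If some node produces such an output within $R$ rounds, then by (15)

$$\sum_{k\le R}W_k\ge\big((T-1)n-1\big)\operatorname{dist}(A,B)\gtrsim n\nu N\operatorname{dist}(A,B)\gtrsim\Gamma N .$$

By (16) and Markov's inequality, this event has probability at most $0.1$ when $R\le c\,\Gamma N/\big(1+\ln(\delta_{\max}/\delta_{\min})\big)$. ∎
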